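# Platonic Certificates: Testing That a JEPA Reaches the Ceiling Without Estimating the Ceiling

Claude

*Autonomous unpublished manuscript*

A frozen encoder, the *anchor*, sets a ceiling on how well a text encoder can align with it, and a JEPA that attains this ceiling is called *Platonic*. The ceiling is a maximum over all functions of the text, and few pairs cannot estimate it. We show that few pairs can nevertheless *certify* that it is attained. For a JEPA at least as wide as an anchor with a bounded fourth moment, $O(\epsilon^{-4}\log(1/\alpha))$ pairs with chosen texts tell a Platonic JEPA from one that misses the ceiling by $\epsilon$ per dimension, with error probability $\alpha$. This count depends neither on the dimension nor on the corpus. We prove that it is optimal, even for adaptive tests, whereas random pairs need the square root of the corpus size. The same estimator finds Platonic views among $m$ candidates, at fixed accuracy, from $\Theta(\log m)$ pairs chosen by the anchor. In dimension $k$, that search needs $\Omega(\sqrt{k\log m})$ random pairs.

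## 1 Introduction

Many sciences have a good encoder of their data and very few samples described in words. Balestriero and LeCun [1] connect such an anchor to language through a Joint-Embedding Predictive Architecture (JEPA) trained on text alone. They prove that some choice of positive views makes this JEPA align with the anchor as well as any text encoder can. They search for these views by comparing rewards on a few hundred pairs, and they point out that the winner comes with no certificate. A modest reward thus has two explanations: either the views are poor, or the text knows nothing more about the anchor. Only the first is a reason to keep searching. This raises a question: *can a few pairs certify that a JEPA is Platonic, although they cannot tell how high the ceiling is?*

Existing guarantees concern one given encoder, and they grow with its dimension $k$. The bound of [1] selects among $m$ candidates with order $mk$ pairs. Bounds for Procrustes distances [2] and detection thresholds for canonical correlations [3] also grow with $k$. Even the variance of a scalar label explained by a linear model takes order $\sqrt k$ random samples [4, 5]. A certificate asks for more, since it must exclude every better encoder, including those that nobody has trained.

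We answer the question by choosing the pairs. First, four chosen pairs give an unbiased estimate, with bounded variance, of a quantity that vanishes exactly at Platonic JEPAs (Theorem 1). Second, no adaptive test improves on repeating this experiment, up to a constant (Theorem 2). Third, half of the experiment, run from the anchor's side, scores all candidate views at once (Theorem 3). Hence, **Platonic views can be found and certified with a number of pairs that does not depend on the dimension**. We make three contributions.

1. **The exact cost of a certificate.** It is $\Theta(\epsilon^{-4}\log(1/\alpha))$ chosen pairs (Theorems 1 and 2). The lower bound is our main technical result.
2. **A separation between certifying and estimating.** Pairs of the same kind cannot estimate the ceiling or the reward without a dependence on the dimension. Random pairs cannot certify without a dependence on the corpus (Proposition 1).
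3. **A dimension-free view search.** At fixed accuracy, the count falls from order $mk$ to $\Theta(\log m)$. This needs both the anchor's choice and a nearly Platonic candidate (Theorem 3 and Proposition 2).

## 2 Chosen Pairs Certify a Platonic JEPA

We first build the certificate (Section 2.1), then prove that it is optimal (Section 2.2), and finally show what few pairs cannot do (Section 2.3).

### 2.1 Four Pairs Compare a JEPA with Every Encoder

**Setting.** We follow [1]. A text $x_1\in\mathcal X_1$ and a source sample $x_2$ have a finitely supported joint law with marginals $P_1$ and $P_2$. The anchor is $g(x_2)\in\mathbb R^d$, and a text encoder is $f(x_1)\in\mathbb R^k$. Write

$$b(x_1)=\mathbb E[g\mid x_1],\qquad C=\mathbb E[bb^\top],\qquad M_f=\mathbb E[fg^\top].$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the square roots of the eigenvalues of $C$, padded with zeros. The *reward* is the nuclear norm $R(f)=\|M_f\|_*$. It is at most the *ceiling* $k\rho=\sum_{i\le k}\gamma_i$ [1, Theorem 1]. We call

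$$\Delta(f)=\rho-R(f)/k\in[0,1]$$

the *shortfall* of $f$, so that $f$ is Platonic when $\Delta(f)=0$. Every centered, whitened $f$ is the JEPA of the view law $P_1(x)P_1(x')(1+\lambda\langle f(x),f(x')\rangle)$ for small $\lambda>0$, by the construction of [1, Theorem 2]. We can therefore state all results for encoders.

**Chosen pairs.** For a *text-chosen pair*, we pick $x_1$ and receive a fresh draw of $x_2$ given $x_1$, e.g., by running a simulator on a described configuration. For a *source-chosen pair*, we pick $x_2$ and receive a fresh draw of $x_1$ given $x_2$, e.g., by asking for a caption. A *random pair* is a draw from the joint law.

**Assumptions.** **(A1)** All encoders are centered and whitened, and the marginal from which we choose is known. **(A2)** $\operatorname{rank}C\le k$, which holds whenever $d\le k$. **(A3)** $\mathbb E\|g\|^4\le\kappa k^2$ for a known constant $\kappa$. We assume (A1) throughout, and only the certificate uses (A2) and (A3). Appendix A gives the constants of each result, followed by its proof.

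**The experiment.** Draw a text from $P_1$ and request two source samples for it, with anchor embeddings $g_1,g_2$. Next, draw two texts $(x,x')$ with probability $P_1(x)P_1(x')\langle f(x),f(x')\rangle^2/k$. Request one source sample for each, with embeddings $g_3,g_4$. Compute

$$X=\frac{\langle g_1,g_2\rangle}{k},\qquad Y=\frac{\langle g_3,g_4\rangle}{\langle f(x),f(x')\rangle}.\tag{1}$$

> **Theorem 1: Chosen Pairs Certify the Ceiling.** Assume (A1)–(A3).
>
> (i) $\Delta(f)^2\le\mathbb E[X-Y]\le2\Delta(f)$, and the variance of $X-Y$ is bounded in terms of $\kappa$ alone.
>
> (ii) A non-adaptive test with $O_\kappa(\epsilon^{-4}\log(1/\alpha))$ text-chosen pairs accepts if $\Delta(f)<\epsilon^2/4$ and rejects if $\Delta(f)\ge\epsilon$, each with probability at least $1-\alpha$. (Proof in Appendix A.1.)

Here $X$ measures how much of the anchor any function of the text predicts, and $Y$ measures how much a linear map of $f$ predicts. That map is never fitted. The two amounts agree exactly at Platonic JEPAs by [1, Theorem 3(ii)], and using replicates to measure the first is classical in lack-of-fit testing [6]. The ratio $Y$ is the importance-sampling estimator of direct fidelity estimation [7, 8], which we apply to two Gram kernels. Whitening fixes the norm of both kernels, and this is why the dimension cancels.

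### 2.2 The Fourth Power Is Necessary

Theorem 1 estimates a squared error to accuracy $\epsilon^2$ by plain averaging. One might expect $\epsilon^{-2}$ pairs to suffice, because $n$ pairs reveal $n^2$ inner products and the test only has to recognize zero. No such saving is possible.

> **Theorem 2: No Adaptive Test Does Better.** For all small $\epsilon$ and $\alpha$, there are a dimension $k=d$, a text law and a JEPA for which telling $\Delta(f)=0$ from $\Delta(f)\ge\epsilon$ with error probability $\alpha$ takes $\Omega(\epsilon^{-4}\log(1/\alpha))$ text-chosen pairs. This holds for adaptive tests that know $P_1$ and $f$, and know that the anchor is whitened with $\|g\|^2\le2k$. (Proof in Appendix A.2.)

The proof places the texts on the vertices of a random graph. The Platonic and non-Platonic laws differ in the anchor's inner products along the edges, by a relative amount of order $\epsilon^2$. Any $n$ texts span only $O(n)$ edges, so most of the $n^2$ inner products carry no signal. The difficulty is to hide the signal under noise that keeps $f$ *exactly* Platonic. This constraint ties the noise on each edge to many other entries, which a test could use to cancel it. With $N$ vertices per side and degrees near $N^{2/3}$, these ties are weak enough to be covered by a second, dense layer of noise.

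### 2.3 What Few Pairs Cannot Do

> **Proposition 1: Certifying Is Easier Than Estimating.** The following worst-case bounds hold for adaptive procedures that know both marginals.
>
> (i) Estimating $\rho$ or $R(f)/k$ with error below $1/8$ takes $\Omega(\sqrt k)$ text-chosen pairs, even if $f$ is known to be Platonic.
>
> (ii) Certifying takes $\Omega(\sqrt{|\mathcal X_1|})$ random or source-chosen pairs, already for $k=d=2$.
>
> (iii) Without (A2), certifying takes $\Omega(\sqrt k)$ text-chosen pairs.
>
> (iv) For integer $\epsilon^{-2}\ge2$, telling $\Delta(f)=\epsilon^2$ from $\Delta(f)=\epsilon$ takes $\Omega(\epsilon\sqrt k)$ text-chosen pairs. (Proof in Appendix A.4.)

The certificate thus establishes that two numbers are close while both remain unknown. By (iv), its tolerance $\epsilon^2/4$ is optimal within a factor of four.

## 3 The Anchor Can Choose the Pairs of the Search

The certificate chooses its texts with one JEPA. A search compares many JEPAs $f_1,\dots,f_m$, so we exchange the two modalities. Draw two source samples $(y,y')$ with probability $P_2(y)P_2(y')\langle g(y),g(y')\rangle^2/d$, request their texts $x,x'$, and give candidate $i$ the score

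$$Y_i=\frac dk\,\frac{\langle f_i(x),f_i(x')\rangle}{\langle g(y),g(y')\rangle}.\tag{2}$$

We repeat this draw and keep the candidate $\hat f$ with the largest median of means. The pairs depend on the anchor alone, so they can be collected before any JEPA is trained.

> **Theorem 3: Logarithmically Many Pairs Find Platonic Views.** Let $d=O(k)$ and $\eta=\min_i\Delta(f_i)$. With $O(\epsilon^{-4}\log(m/\alpha))$ source-chosen pairs, with probability at least $1-\alpha$,
> $$\Delta(\hat f)\le\min\Big\{\sqrt{2\eta+\epsilon^2},\ \eta+\tfrac14+\epsilon^2\Big\}.$$
> In particular, $\Delta(\hat f)\le\epsilon$ if some candidate is Platonic. (Proof in Appendix A.3.)

This theorem needs no moment assumption beyond whitening. For $k=d$ and embeddings of norm $O(\sqrt k)$, the bound of [1, Theorem 3(iv)] asks for order $mk/(\alpha\epsilon^2)$ random pairs. Ours removes $k$ and is logarithmic in $m/\alpha$, at the cost of a higher power of $1/\epsilon$.

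> **Proposition 2: The Search Needs Both Ingredients.** The following worst-case bounds hold even when both marginals are known.
>
> (i) With a Platonic candidate, the search needs $\Omega(\log m)$ source-chosen pairs, or $\Omega(\sqrt{k\log m})$ random pairs.
>
> (ii) With $o(\sqrt k)$ source-chosen pairs, the constant $1/4$ of Theorem 3 cannot be lowered, and $\sqrt{2\eta}$ cannot be lowered below $\sqrt\eta$ along a sequence $\eta\to0$. (Proof in Appendix A.5.)

Balestriero and LeCun [1] also let the anchor choose pairs, one per cluster, to fit their linear map. Ranking views calls for *similar* samples instead. On the instance behind (i), a search whose samples have mutually orthogonal anchor embeddings does no better than a guess.

## 4 Conclusion

Being Platonic is a testable property of a JEPA that is at least as wide as its anchor. The test takes $\Theta(\epsilon^{-4}\log(1/\alpha))$ chosen pairs, although no dimension-free number of such pairs estimates the ceiling or the reward. A search for views therefore has a stopping rule: rank the candidates on pairs chosen by the anchor, test the winner on fresh pairs chosen by its own embedding, and stop if it passes.

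# Appendix

## A Proofs

Write $S(f)=\|M_f\|_F^2/k$ and $S^\star=\frac1k\sum_{i\le k}\gamma_i^2$. The upper bounds rest on two lemmas.

**Lemma 1.** $\Delta(f)^2\le S^\star-S(f)\le2\Delta(f)$, and $S(f)\le R(f)/k\le S(f)+1/4$.

*Proof.* Since $M_f=\mathbb E[fb^\top]$ and $f$ is whitened, $C-M_f^\top M_f$ is the covariance of $b-M_f^\top f$. Hence $M_f^\top M_f\preceq C\preceq I$. The singular values $\sigma_1\ge\dots\ge\sigma_k$ of $M_f$, padded with zeros, thus satisfy $0\le\sigma_i\le\gamma_i\le1$. Therefore

$$(\gamma_i-\sigma_i)^2\le\gamma_i^2-\sigma_i^2\le2(\gamma_i-\sigma_i).$$

Averaging over $i$ and applying Jensen's inequality gives the first claim. The second follows from $0\le\sigma_i-\sigma_i^2\le1/4$. ∎

**Lemma 2.** In (1), $\mathbb EY=S(f)$ and $\mathbb EY^2\le d/k$. In (2), $\mathbb EY_i=S(f_i)$ and $\mathbb EY_i^2\le d/k$.

*Proof.* Let $(f,g)$ and $(f',g')$ embed two independent random pairs. Then

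$$\mathbb E\langle f,f'\rangle^2=k,\qquad\mathbb E\langle g,g'\rangle^2=d,\qquad\mathbb E\langle f,f'\rangle\langle g,g'\rangle=\|M_f\|_F^2.$$

The two pairs behind $Y$ have density $\langle f,f'\rangle^2/k$ with respect to this law. So $\mathbb EY=\mathbb E\langle f,f'\rangle\langle g,g'\rangle/k$ and $\mathbb EY^2\le\mathbb E\langle g,g'\rangle^2/k$. For $Y_i$ the density is $\langle g,g'\rangle^2/d$. This gives the mean $S(f_i)$ and a second moment of at most $(d/k)^2\,k/d$. ∎

We also use the standard *median of means*. For a variable of variance at most $\nu$, take the median of $q=\lceil8\ln(1/\alpha)\rceil$ averages of $\lceil4\nu/\xi^2\rceil$ independent copies each. By Chebyshev's inequality, each average errs by more than $\xi$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}\le\alpha$.

### A.1 Proof of Theorem 1

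> **Theorem 1, full statement.** Assume (A1)–(A3), and let $\nu=\kappa+\sqrt\kappa$. Then $\mathbb E[X-Y]=S^\star-S(f)$ and $\operatorname{Var}(X-Y)\le\nu$. The test of part (ii) uses $4\lceil8\ln(1/\alpha)\rceil\lceil64\nu/\epsilon^4\rceil$ pairs.

**Proof.** Given their text, $g_1$ and $g_2$ are independent with mean $b$. So $\mathbb EX=\operatorname{tr}C/k$, which equals $S^\star$ by (A2). Cauchy–Schwarz gives $\mathbb EX^2\le\mathbb E\|g\|^4/k^2\le\kappa$ and $d/k=\mathbb E\|g\|^2/k\le\sqrt\kappa$. As $X$ and $Y$ are independent, Lemmas 1 and 2 give (i).

For (ii), estimate $S^\star-S(f)$ within $\xi=\epsilon^2/4$ by a median of means, and accept if the estimate is below $3\epsilon^2/4$. By Lemma 1, the true value is below $\epsilon^2/2$ when $\Delta(f)<\epsilon^2/4$, and at least $\epsilon^2$ when $\Delta(f)\ge\epsilon$. ∎

### A.2 Proof of Theorem 2

> **Theorem 2, full statement.** There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, $0<\alpha\le1/10$, $n=\lfloor c\,\epsilon^{-4}\ln(1/\alpha)\rfloor$, and let $n'\ge0$ be any integer. There are $k=d$, $P_1$ and $f$ such that every test using $n$ adaptive text-chosen pairs and $n'$ random pairs fails with probability more than $\alpha$ on some joint law with text marginal $P_1$ and a centered, whitened anchor with $\|g\|^2\le2k$. Failing means rejecting when $\Delta(f)=0$ or accepting when $\Delta(f)\ge\epsilon$.

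These laws satisfy (A2), and (A3) with $\kappa=2$, so the bound matches Theorem 1.

**Proof.** We fix $n$ and $n'$ and let an integer $N$ tend to infinity. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $n$ and $n'$, but not on the test.

**Step 1: the graph.** Let $p=N^{-1/3}$ and $D=Np=N^{2/3}$. Draw a bipartite graph on a set $V$ with $N$ vertices per side, keeping each edge independently with probability $p$. With probability $1-o(1)$:

- (a) all degrees lie within $(1\pm N^{-1/4})D$;
- (b) any two distinct vertices have at most $2N^{1/3}$ common neighbors;
- (c) any set of at most $n$ vertices spans at most $4n$ edges.

Items (a) and (b) follow from Chernoff and union bounds. Item (c) fails with probability at most $(2N)^n2^{n^2}p^{4n}=o(1)$. Fix such a graph.

Call a set of vertices *scattered* if it spans no edge and no four of its members have a common neighbor. By (a), $n'$ independent uniform vertices form a scattered set with probability $1-O(p+Np^4)=1-o(1)$. By (c), a scattered set together with any $n$ further vertices spans at most $4n+3n=7n$ edges.

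We use [9, Theorem 1.1]. Consider a symmetric $2N\times2N$ matrix whose entries on and above the diagonal are independent centered Gaussians with variances $s_{vw}^2$. Its expected operator norm is at most an absolute constant times

$$\max_v\Big(\sum_ws_{vw}^2\Big)^{1/2}+\max_{v,w}s_{vw}\sqrt{\ln(2N)}.$$

Let $Z$ be such a matrix, with variance $1/D$ on the edges and $1/N$ everywhere else. Then $\mathbb E\|Z\|$ is at most an absolute constant. Moreover, $\|Z\|$ concentrates, being a $\sqrt{2/D}$-Lipschitz function of standard Gaussians.

Apply the bound again with variance $1/D$ on the edges and $0$ elsewhere. Conditioning on the signs of the entries and using Jensen's inequality gives a signed adjacency matrix

$$A=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$$

with entries $\pm D^{-1/2}$ on the edges and norm at most an absolute constant. Thus there is an absolute $a\ge1$ with $\|H\|\le a$ and $\Pr(\|Z\|>a)=o(1)$.

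**Step 2: two Gram matrices.** Put

$$J=\begin{pmatrix}I\\-H^\top\end{pmatrix},\qquad G=JJ^\top,\qquad B=G+A=\begin{pmatrix}I&0\\0&H^\top H\end{pmatrix}.$$

We have $\|G\|=\|J\|^2\le2a^2$. By (a) and (b), every entry of $G-I$ is at most $N^{-1/4}$ in absolute value for large $N$. Set

$$\tau=\frac1{4a^3},\qquad\beta=4a^2,\qquad c=\frac{\tau^6}{2000},\qquad\delta=\frac{9\epsilon^2}{\tau^2}\le\frac12,$$

and define

$$K_0=G+\tau\,GZG,\qquad K_1=K_0+\delta A.$$

Suppose $\|Z\|\le a$. Then $K_0=J(I+\tau J^\top ZJ)J^\top$ with $\|\tau J^\top ZJ\|\le1/2$, and $K_1=(K_0-\delta G)+\delta B$. Hence

$$\tfrac12G\preceq K_0\preceq\tfrac32G\preceq\beta I,\qquad\delta B\preceq K_1\preceq\beta I.\tag{3}$$

**Step 3: small submatrices barely differ.** Let $T$ be the union of a scattered set of at most $n'$ vertices and of at most $n$ further vertices. Let $\mathrm{KL}(T)$ be the Kullback–Leibler divergence between the laws of the principal submatrices $(K_0)_{TT}$ and $(K_1)_{TT}$, with $Z$ unconditioned.

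Since $\|G_{TT}-I\|=O(N^{-1/4})$, the matrix $G_{TT}$ is invertible. Let

$$\Xi=G_{TT}^{-1}A_{TT}G_{TT}^{-1},$$

extended by zeros to $V\times V$. Then $(G\Xi G)_{TT}=A_{TT}$. Replacing $Z$ by $Z+(\delta/\tau)\Xi$ therefore turns $(K_0)_{TT}$ into $(K_1)_{TT}$. By data processing,

$$\mathrm{KL}(T)\le\frac{\delta^2}{2\tau^2}\,|\Xi|^2,\qquad\text{where }|\Xi|^2=\sum_{v\le w}\frac{\Xi_{vw}^2}{\operatorname{Var}Z_{vw}}.$$

In this norm, $|A_{TT}|^2$ is the number of edges inside $T$, which is at most $7n$. Also $\|A_{TT}\|_F^2=O(1/D)$, and every variance is at least $1/N$, so

$$|\Xi-A_{TT}|^2\le N\|\Xi-A_{TT}\|_F^2=O\big(N\cdot N^{-1/2}\cdot D^{-1}\big)=O(N^{-1/6}).$$

Hence $|\Xi|^2\le8n$ for large $N$, and

$$\mathrm{KL}(T)\le\frac{4n\delta^2}{\tau^2}=\frac{324\,n\epsilon^4}{\tau^6}\le\frac16\ln\frac1\alpha.\tag{4}$$

Now let an *observer* start from a scattered set of at most $n'$ vertices, independent of $Z$, and add up to $n$ vertices adaptively. It sees the principal submatrix on its current set $T_t$ after each step. Given the past, the new entries are Gaussian under both hypotheses, with the same covariance. This covariance and the difference of the two conditional means depend only on $(T_{t-1},T_t)$, and not on the observed values. The conditional divergence of step $t$ is thus $\mathrm{KL}(T_t)-\mathrm{KL}(T_{t-1})$, exactly as for fixed sets. By the chain rule, the divergence between the observer's transcripts is the expectation of $\mathrm{KL}$ at its final set. It therefore also obeys (4).

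**Step 4: the joint laws.** Let $k=d=2N^2$. With probability $1/2$ a text is *blank*, and otherwise it is a uniform triple $(\ell,v,s)\in[N]\times V\times\{\pm1\}$. We call $\ell$ its *copy*. Every text also carries an independent uniform $u\in\{\pm1\}^{k/2}$. Let the columns of $F\in\mathbb R^{2N\times N}$ be an orthonormal basis of the range of $J$. Define

$$f=\big(s\sqrt{2k}\;e_\ell\otimes F^\top e_v,\ u\big),$$

and $f=(0,u)$ on blank texts. This encoder is centered and whitened.

Given $0\preceq K\preceq\beta I$ and an orthogonal $k\times k$ matrix $Q$, write $\bar K=K/\beta$. The source sample is $x_2=g=Qy$, with $y$ drawn as follows.

- For the text $(\ell,v,s)$, set $y=s\sqrt k\;e_\ell\otimes\bar K^{1/2}e_v$.
- For a blank text, diagonalize $2I-\bar K=\sum_{j\le2N}\lambda_jw_jw_j^\top$, where $\lambda_j\in[1,2]$. Draw $(\ell,j,s)$ uniformly. Set $y=s\sqrt{2k}\;e_\ell\otimes w_j$ with probability $\lambda_j/2$, and $y=0$ otherwise.

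Then $y$ is centered, $\|y\|^2\le2k$, and $\mathbb E\,yy^\top=\frac12I\otimes\bar K+\frac12I\otimes(2I-\bar K)=I$. Blank texts have $b=0$, so $C=\frac12Q(I\otimes\bar K)Q^\top$. The first $k/2$ rows of $M_f$ form $2^{-1/2}(I\otimes F^\top\bar K^{1/2})Q^\top$, and the other rows vanish. Hence

$$\Delta(f)=\frac{\operatorname{tr}K^{1/2}-\operatorname{tr}(F^\top KF)^{1/2}}{2N\sqrt{2\beta}}.\tag{5}$$

Suppose $\|Z\|\le a$. By (3), the range of $K_0$ is that of $F$, so $\Delta(f)=0$ for $K=K_0$.

For $K=K_1$, Cauchy interlacing bounds the numerator of (5) from below by the sum of the square roots of the $N$ smallest eigenvalues of $K_1$. The $N$ smallest eigenvalues of $B$ are $\min\{1,\sigma_j(H)^2\}$. By (3) and (a), the numerator is therefore at least

$$\sqrt\delta\sum_j\min\{1,\sigma_j(H)\}\ \ge\ \frac{\sqrt\delta\,\|H\|_F^2}{a^2}\ \ge\ \frac{\sqrt\delta\,N}{2a^2}.$$

Thus $\Delta(f)\ge\sqrt\delta/(8\sqrt2\,a^3)\ge\tau\sqrt\delta/3=\epsilon$.

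**Step 5: an observer can simulate the test.** Suppose that a test fails with probability at most $\alpha$ on every admissible law. Run it on $K=K_i$, for $i\in\{0,1\}$, with an independent Haar-distributed $Q$. We treat its random pairs as requests at texts drawn in advance. Their vertices are scattered with probability $1-o(1)$.

Given the earlier vectors $y_1,\dots,y_{t-1}$ and the earlier answers, $Q$ is uniform among the orthogonal matrices that produce these answers. The projection of $Qy_t$ on the span of the earlier answers is fixed by its inner products with them. Its remaining component has a uniform direction in the orthogonal complement. The answers can thus be sampled one by one from the Gram matrix of the $y_t$ alone.

For two non-blank requests, the Gram entry is $k\,ss'\,\mathbf 1[\ell=\ell']\,K_{vv'}/\beta$, which the observer of Step 3 sees. A blank request gives a vector of squared norm $2k$ with probability

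$$\pi(K)=1-\frac{\operatorname{tr}K}{4N\beta},$$

and gives $0$ otherwise. Its copy is uniform and independent of this coin. The observer simulates it with a coin of probability $\pi(G)$, and declares the vector orthogonal to all the others. If its Gram matrix is ever not positive semidefinite, it answers arbitrarily.

Couple the real and simulated runs through the same $Z$ and the same randomness. On $\|Z\|\le a$, they agree unless one of two events occurs.

- *A coin differs.* Since $\operatorname{tr}A=0$, the variable $\operatorname{tr}K_i-\operatorname{tr}G=\tau\operatorname{tr}(G^2Z)$ is centered, with variance $O(\|G^2\|_F^2/D)=O(N/D)$. So $\mathbb E|\pi(K_i)-\pi(G)|=o(1)$, and this event has probability $o(1)$.
- *The copy of a blank request equals the copy of another request of the simulated run.* The copies of blank requests are independent of that run, so this event has probability at most $(n+n')^2/N$.

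For large $N$, the observer therefore distinguishes $K_0$ from $K_1$ with error probabilities that sum to at most $3\alpha$, also after conditioning on the initial vertices being scattered. By the Bretagnolle–Huber inequality [10, Lemma 2.6], this sum is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the transcripts. As $\alpha\le1/10$,

$$\mathrm{KL}\ge\ln\frac1{6\alpha}\ge\frac15\ln\frac1\alpha,$$

which contradicts (4). ∎

### A.3 Proof of Theorem 3

> **Theorem 3, full statement.** Under (A1) alone, and for all $k$ and $d$, the bound of Theorem 3 holds with $2\lceil8\ln(m/\alpha)\rceil\lceil16d/(k\epsilon^4)\rceil$ source-chosen pairs.

**Proof.** By Lemma 2 and a union bound, with probability at least $1-\alpha$ every median of means is within $\epsilon^2/2$ of its $S(f_i)$. Let $f^\star$ be a candidate with shortfall $\eta$. Then $S(\hat f)\ge S(f^\star)-\epsilon^2$, and Lemma 1 gives

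$$\Delta(\hat f)^2\le S^\star-S(f^\star)+\epsilon^2\le2\eta+\epsilon^2,$$

$$R(\hat f)/k\ge S(f^\star)-\epsilon^2\ge R(f^\star)/k-\tfrac14-\epsilon^2.$$

These are the two bounds. ∎

### A.4 Proof of Proposition 1

> **Proposition 1, full statement.** In each case below, there are two priors on joint laws, all with the same $P_1,P_2,f,g$ and with $\|g\|^2=d$. The transcripts of any adaptive procedure with $n$ pairs have at most the stated total variation distance under the two priors.
>
> (i) For $d=k$ divisible by 4: $\Delta(f)=0$ under both, and $\rho=1/2$ against $\rho=1/4$. Text-chosen pairs give distance $2n^2/k$.
>
> (ii) For $d=k=2$ and $|\mathcal X_1|$ divisible by 8: $\Delta(f)=0$ against $1/2$. Random or source-chosen pairs give distance $8n^2/|\mathcal X_1|$.
>
> (iii) For $d=2k$ and $k$ divisible by 4: $\Delta(f)=0$ against $1/8$. Text-chosen pairs give distance $2n^2/k$.
>
> (iv) For $d=k$ divisible by $r\ge2$: $\Delta(f)=r^{-1/2}$ against $1/r$. Text-chosen pairs give distance $rn^2/(2k)$.

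**The block law.** Let $r$ divide $k$. Assign each $v\in[k]$ a block $\ell(v)\in[k/r]$, uniformly among the assignments with $r$ elements per block. Independently in each block, assign slots $j(v)\in[r]$ by one of two rules. Under the *spread* rule, the slots form a uniform permutation. Under the *stacked* rule, they all equal one uniform slot.

The left variable $(v,s)$ is uniform on $[k]\times\{\pm1\}$. The right variable is $(\ell,z)$, where $\ell=\ell(v)$ and $z\in\{\pm1\}^r$ is uniform subject to $z_{j(v)}=s$. Both marginals are uniform, and

$$\phi=s\sqrt k\,e_v,\qquad\psi=\sqrt{k/r}\;e_\ell\otimes z$$

are centered and whitened in $\mathbb R^k$. Let $L$ have rows $r^{-1/2}e_{\ell(v)}\otimes e_{j(v)}$. Then $\mathbb E[\psi\mid v,s]=L^\top\phi$ and $\mathbb E[\phi\mid\ell,z]=L\psi$. Under the spread rule, all $k$ singular values of $L$ equal $r^{-1/2}$. Under the stacked rule, $k/r$ of them equal 1 and the others vanish.

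**Lemma 3.** For $n$ adaptive choices of the left variable, the answers under the two rules can be coupled to agree with probability at least $1-rn^2/(2k)$.

*Proof.* Reveal $(\ell(v),j(v))$ whenever a new $v$ is chosen. Suppose that the first $t$ distinct values fell in distinct blocks, so that $t\le k/r$. Under both rules, the next one falls in a used block with probability $t(r-1)/(k-t)\le tr/k$. Otherwise, under both rules, its block is uniform among the unused ones and its slot is uniform. Summing over $t<n$ gives the claim. ∎

**Proof of the proposition.** In (i), (iii) and (iv), the text contains the left variable and the source contains the right one, so Lemma 3 bounds the distance.

(i) Take $r=4$, $f=\phi$ and $g=\psi$. The reward and the ceiling both equal $\|L\|_*$, which is $k/2$ or $k/4$.

(ii) Let the text $(j,u_1,u_2)$ be uniform on $[q]\times\{\pm1\}^2$, with $q$ even. Take $f=(u_1,u_2)$ and $x_2=g=(u_1,y)$. Under the first prior, $y$ is an independent sign, and $\Delta(f)=0$. Under the second, $y=h(j)$ for a uniform balanced $h:[q]\to\{\pm1\}$, and $\Delta(f)=1/2$. Under both, the $t$-th source-chosen pair repeats an earlier $j$ with probability at most $2(t-1)/q$. Otherwise its $j$ is uniform among the unseen values, by symmetry. Each transcript is thus within $n^2/q$ of sampling $j$ without replacement, and $2n^2/q=8n^2/|\mathcal X_1|$. Random pairs are source-chosen pairs with $x_2\sim P_2$.

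(iii) Take $r=4$. Independently of the block law, draw uniform $u,u'\in\{\pm1\}^k$ whose coordinate pairs are independent, with correlation $1/2$. Add $u$ to the text and $u'$ to the source, and set $f=u$ and $g=(\psi,u')$. The reward is $k/2$. The $\gamma_i$ are the singular values of $L$ together with $k$ copies of $1/2$. So $\rho=1/2$ under the spread rule and $\rho=5/8$ under the stacked rule.

(iv) Add an independent uniform $u\in\{\pm1\}^k$ to the text, and take $f=u$ and $g=\psi$. Then $R(f)=0$ and $\Delta(f)=\|L\|_*/k$. ∎

### A.5 Proof of Proposition 2

> **Proposition 2, full statement.** (i) For all $k=d$ and $m\ge2$, there is a prior on joint laws with fixed marginals under which one candidate is Platonic and all others have shortfall 1. Finding it with probability $3/4$ takes at least $\log_2m$ source-chosen pairs, or at least $\sqrt{k\lfloor\log_2m\rfloor/2}$ random pairs. Choosing samples with mutually orthogonal anchor embeddings succeeds with probability at most $1/m$.
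>
> (ii) Let $r\ge4$ divide $k$, and let $d=2k$ and $\theta=r^{-1/2}$. There is a prior with fixed marginals and two candidates, with shortfalls $\eta=\theta^2(1-\theta)$ and $\eta+\theta(1-\theta)\ge\sqrt\eta$. Any search with $n$ adaptive source-chosen pairs picks the worse one with probability at least $\frac12(1-rn^2/k)$. For $r=4$, the shortfalls differ by $1/4$.

**Proof.** (i) Draw a hidden index $i^\star\in[m]$ and hidden signs $\omega\in\{\pm1\}^k$ uniformly. The text $(v,z)$ is uniform on $[k]\times\{\pm1\}^m$, and the source is $(v,s)$ with $s=\omega_vz_{i^\star}$. Set $f_i=z_i\sqrt k\,e_v$ and $g=s\sqrt k\,e_v$. Then $C=I$ and $M_{f_{i^\star}}=\operatorname{diag}(\omega)$, while $M_{f_i}=0$ for $i\ne i^\star$.

Let $U$ be $n$ minus the number of distinct $v$ requested. Compare the transcript with a reference experiment that answers every request with a uniform $z$. Given $i^\star$, and averaged over $\omega$, the density of the transcript with respect to the reference is at most $2^U$. Indeed, a value $v$ requested $n_v\ge1$ times contributes a factor $2^{n_v}$ for at most one of the two signs $\omega_v$, and $0$ for the other. Summing over $i^\star$ gives, for every $t\ge0$,

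$$\Pr(\text{success})\le2^t/m+\Pr(U>t).$$

Orthogonal samples have $U=0$. Any search with $n\ge1$ has $U\le n-1$, which gives $n\ge\log_2m$. Random pairs have $\mathbb EU\le n^2/(2k)$. With $t=\lfloor\log_2m\rfloor-1$, Markov's inequality bounds their success probability by $\frac12+n^2/(2k\lfloor\log_2m\rfloor)$.

(ii) Take two independent block laws, one spread and one stacked, in a hidden uniform order. The source holds both left variables, and the text holds both right variables. Set $g=(\phi^{(1)},\phi^{(2)})$ and $f_i=\psi^{(i)}$. The rewards are $k\theta$ and $k\theta^2$, and $\rho=\theta^2+(1-\theta^2)\theta$. This gives the two shortfalls. The larger is $\theta(1-\theta^2)$, which is at least $\sqrt\eta$ because $(1+\theta)^2(1-\theta)\ge1$ for $\theta\le1/2$. By Lemma 3, applied to both block laws, the transcripts under the two orders are within $rn^2/k$ in total variation. ∎

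## B Limitations

**The certificate needs a conditional sampler.** Its source samples must follow the true law given the text. A simulator can provide them, but a fixed paired dataset generally cannot (Proposition 1(ii)). With a generative model, the certificate concerns that model's joint law.

**Two exponents remain open.** Theorem 2 allows any dimension-free number of random pairs, and hence of unpaired source samples, but it does not give the test the exact law $P_2$. We do not know whether that knowledge lowers the exponent 4. For the search, we have not proved that the dependence on $\epsilon$ is optimal.

**The bounds are worst-case.** We assume exact whitening, as the theory of [1] does. The lower bound uses a dimension that is large compared with $1/\epsilon$, the constants are not optimized, and we report no experiments.

## C Further Related Work

**Similarity scores.** Up to normalization, $S(f)$ is the linear Hilbert–Schmidt independence criterion [11], or the centered kernel alignment [12], of whitened embeddings. In general it ranks encoders differently from the reward. It can replace the reward here because a Platonic JEPA maximizes every singular value of $M_f$ at once.

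**Testing without learning.** Active property testing [13] and learnability estimation [5] study questions about a predictor that need fewer labels than fitting it. Our certificate belongs to this line, with the whole anchor embedding as the label. The collision arguments behind Propositions 1 and 2 are standard in distribution testing, e.g., [14]. To our knowledge, the certificate, the dimension-free search and the lower-bound construction of Theorem 2 are new.
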